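# Sequential Shortest Path Interdiction When Only the Total Cost Is Observed

Claude

*Autonomous unpublished manuscript*

An interdictor repeatedly blocks $k$ arcs of a network with $m$ arcs and unknown costs, and an evader replies with a shortest path. We consider *opaque* feedback, in which the interdictor is told the total cost of that path but none of its arcs. In the worst case, this forces any policy to search through about half of all possible interdictions. We show that the barrier disappears in two broad settings. First, for every cost vector outside a finite union of hyperplanes, a deterministic policy finds an optimal interdiction in $O(m^2)$ periods, whatever the budget, and recognizes when it has done so. This rate is the best possible for $3\le k\le m/2$, even among randomized policies. Second, for every vector of mean costs, if arc costs fluctuate with positive serial correlation, then noisy readings of the total cost suffice for regret $\mathrm{poly}(m)\sqrt T$, up to logarithmic factors. With fluctuations that are independent over time, the worst-case regret is exponential. Both policies learn the linear dependences among the evader's paths without having to identify the paths.

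*Key words:* Network interdiction, shortest path, $k$-most vital arcs, learning, opaque feedback

## 1. Introduction

Shortest path interdiction asks which $k$ arcs an interdictor should remove so that an evader's best route becomes as expensive as possible. With known costs this is the $k$-most vital arcs problem; see Ball et al. (1989), Malik et al. (1989) and Israeli and Wood (2002). Borrero et al. (2016) introduced a sequential version, in which the interdictor learns the network from the evader's replies. They showed that a greedy policy reaches an optimal interdiction within $m$ periods, where $m$ is the number of arcs.

That guarantee requires the interdictor to see every arc the evader uses, together with its cost. Yet a smuggler's route is usually the hardest thing to observe, while an aggregate such as a transit time may be available. Borrero et al. (2016) point to this limitation. They ask what can be done when only the total cost, or a noisy signal of it, is revealed.

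Yang et al. (2021) is the closest work on this question. They show that, when only the total cost is observed, a class of greedy policies needs exponentially many periods in the worst case. They recover polynomial bounds by adding randomized feedback beyond the total cost. Other extensions treat general max-min and bilevel problems (Borrero et al. 2019, 2022), strategic evaders (Ketkov and Prokopyev 2020) and random costs (Borrero et al. 2025). To our knowledge, no guarantee that is polynomial in $m$ and $k$ has been obtained from total costs alone.

Methods for linear bandits, such as that of Awerbuch and Kleinberg (2004), also work with total costs. There, however, the decision-maker chooses the path, so each observation is a known linear equation in the costs. Here the coefficients of the equation are chosen by the evader and stay hidden.

We make three contributions.

(*i*) **Almost every instance is solved in $O(m^2)$ periods** (Theorem 1). The exceptional cost vectors lie on finitely many hyperplanes. The policy never exceeds the budget, needs no knowledge of the topology, and certifies optimality in real time. Even a strategic evader can pay less than the optimal interdiction value in only $O(m^2)$ periods.

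(*ii*) **Serially correlated noise makes every instance learnable** (Theorem 2). The regret is of order $\sqrt T$ times a polynomial in $m$ and $\log T$, for all mean costs and all budgets. Without serial correlation, no such bound is possible (Proposition 2).

(*iii*) **The quadratic rate is optimal** (Theorem 3). Moreover, the exceptional instances have to be given up: a deterministic policy that converges on all instances is exponentially slow on an open set of them (Proposition 1).

The results rest on one observation. Suppose the interdictor knows the linear dependences among the incidence vectors of the unseen paths. Being a $0/1$ flow that avoids the blocked arcs is a quadratic condition, so these dependences yield upper bounds that hold in every network consistent with the data. The bounds can fail to match an observation only $O(m^2)$ times. With generic costs, the dependences appear as integer relations among the observed totals. With correlated noise, they can be read approximately from products of consecutive totals.

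Several ingredients have precedents. Gkioulekas et al. (2020) use rational independence of generic path lengths to reconstruct point sets. Inferring path overlaps from covariances is standard in network tomography (Duffield and Lo Presti 2004). Our counting arguments are of the eluder type (Russo and Van Roy 2013), and the separation of data by accuracy follows Auer (2002). We also use the barycentric spanners of Awerbuch and Kleinberg (2004), a tool that Borrero et al. (2016) suggested for this problem.

Section 2 states the model. Section 3 presents the policies and their guarantees, and Section 4 gives the lower bounds. Section 5 concludes. Two routine proofs are in the Appendix.

**Notation.** A network $G=(N,A,C)$ has nodes $N$, directed arcs $A$ and nonnegative costs $C=(c_a)_{a\in A}$. Parallel arcs are allowed. A *path* always runs from node $1$ to node $n$. We identify it with its incidence vector $P\in\{0,1\}^A$, and its cost is $\ell(P)=C\cdot P$. We write $z_G(I)$ for the least cost of a path that avoids the arc set $I$. Primed symbols refer to a network $G'$.

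A *unit flow* is a vector in $\mathbb R^A$, possibly with negative entries, whose net outflow is $1$ at node $1$, $-1$ at node $n$ and $0$ elsewhere. Affine combinations of paths are unit flows, and a unit flow with entries in $\{0,1\}$ contains a path.

## 2. Problem Formulation

The interdictor is aware of a set of arcs $A_0\subseteq A$ and chooses from $\mathcal I=\{I\subseteq A_0:|I|\le k\}$. She knows a family $\mathbb G$ of networks that contains the true network $G$. Each member of $\mathbb G$ has at most $m$ arcs, where $m\ge2$, includes the arcs of $A_0$, and has a path avoiding each $I\in\mathcal I$. The benchmark is
$$z^*(G)=\max_{I\in\mathcal I}z_G(I).$$
In the basic example, the topology is known, $A_0=A$, and each cost lies in a known interval. Then $z^*(G)$ is the value of the $k$-most vital arcs problem. Our upper bounds hold for every $\mathbb G$, and our lower bounds hold in the basic example.

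Each period $t=1,2,\dots$ has three steps:

1. The interdictor blocks a set $I_t\in\mathcal I$ for that period.
2. The evader travels along a path $P_t$ that avoids $I_t$.
3. The interdictor receives a single number $y_t$.

Since paths are never revealed, $A_0$ does not grow. Unless stated otherwise, we assume the following of the evader.

**A1.** The evader uses a shortest path with respect to $C$, and he uses the same path $P(I)$ whenever $I$ is blocked.

We study two alternative forms of feedback.

**A2** (deterministic feedback). The signal $y_t$ is $\ell(P_t)$ rounded by a fixed rule, with error at most a known $\delta\ge0$.

**A3** (noisy feedback). All costs in $\mathbb G$ lie in $[0,1]$, the horizon is $T\ge3$, and
$$y_t=(C+\xi_t)\cdot P_t+\zeta_t .$$
The fluctuations $\xi_t\in[-1,1]^A$ and the measurement errors $\zeta_t\in[-1,1]$ are exogenous. The errors have mean zero and are independent of each other and of $(\xi_t)$. There are an integer $b\ge1$, a number $\gamma\in(0,1]$ and a matrix $\Gamma$ such that:

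- for every $t\ge0$, the conditional expectations of $\xi_{t+b}$, $\xi_{t+b+1}$ and $\xi_{t+b}\xi_{t+b+1}^{\top}-\Gamma$ given $(\xi_s)_{s\le t}$ have all entries in $[-1/T,1/T]$;
- $v^\top\Gamma v\ge\gamma\|v\|_2^2$ for all $v\in\mathbb R^A$.

The interdictor knows $b$, $\gamma$ and $T$, but not $\Gamma$.

Under **A3**, $C$ is the vector of mean costs, and the evader minimizes his mean cost. The assumption says that fluctuations carry over from one period to the next and are forgotten after $b$ periods. For example, let $w_t\in[-1,1]^A$ be i.i.d. with mean zero and covariance at least $\sigma^2\mathrm{Id}$. For any $\rho\in(0,1)$, the stationary process $\xi_t=\rho\xi_{t-1}+(1-\rho)w_t$ satisfies **A3** with $b=\lceil\ln(2T)/(1-\rho)\rceil$ and $\gamma=\sigma^2\rho(1-\rho)/(1+\rho)$.

As in Borrero et al. (2016), we measure a policy by its *regret* and its *time-stability*:
$$R_T=\sum_{t\le T}\bigl(z^*(G)-\ell(P_t)\bigr),\qquad \tau=\min\{t: z_G(I_s)=z^*(G)\text{ for all }s\ge t\}.$$
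Throughout, $K=(m+1)!$.

**DEFINITION 1.** The cost vector $C$ is *$\delta$-generic* if $|C\cdot v|>3K\delta$ for every nonzero $v\in\mathbb Z^A$ with $\|v\|_\infty\le K$.

**REMARK 1.** For $\delta=0$ the definition excludes finitely many hyperplanes. For $\delta>0$, suppose the costs are independent with densities at most $\phi$, as when arbitrary costs receive a small random perturbation. For a fixed $v$, the condition fails with probability at most $6K\delta\phi$. Hence $C$ is $\delta$-generic with probability at least $1-6K\delta\phi(2K+1)^m$. A failure probability $p$ is therefore achieved with $O(m^2\log m+\log(\phi/p))$ bits of precision. ∎

## 3. Interdiction Policies for Opaque Feedback

Section 3.1 shows how dependences among unseen paths give upper bounds. Sections 3.2 and 3.3 apply this idea under **A2** and **A3**, respectively.

### 3.1. Upper Bounds from Linear Dependences

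For $I\in\mathcal I$, let $\mathbf 1_I\in\{0,1\}^{A_0}$ be its incidence vector. The *lift* of $I$ and a path $P$ is the pair of matrices
$$\varphi(I,P)=\bigl(PP^\top,\ \mathbf 1_IP^\top\bigr).$$
If the paths of $G$ span a space of dimension $r$, then all lifts lie in a space of dimension at most
$$d(G)=\frac{r(r+1)}2+r|A_0|\ \le\ \frac{3m^2+m}{2}.$$

**LEMMA 1.** *Let $\mathcal L$ be a finite index set. For $s\in\mathcal L$, let $I_s\in\mathcal I$, let $P_s$ be a path of $G$, and let $P'_s$ be a path of $G'\in\mathbb G$ that avoids $I_s$. Suppose that $\sum_s\lambda_sP_s=0$ implies $\sum_s\lambda_sP'_s=0$ for all real $\lambda$.*

*Let $I\in\mathcal I$, and let $P$ be a path of $G$ such that $\varphi(I,P)$ is in the span of the $\varphi(I_s,P_s)$. Then $P$ is in the span of the $P_s$, and whenever $P=\sum_s\alpha_sP_s$,*
$$z_{G'}(I)\le\sum_s\alpha_s\,\ell'(P'_s).$$

*Proof.* Write $\varphi(I,P)=\sum_s\beta_s\varphi(I_s,P_s)$. Let $o\in\mathbb R^A$ be the vector that measures net outflow at node $1$, so that $o\cdot Q=1$ for every path $Q$. Multiplying $PP^\top=\sum_s\beta_sP_sP_s^\top$ by $o$ once, and then again, gives
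$$P=\sum_s\beta_sP_s,\qquad \sum_s\beta_s=1 .$$
By hypothesis, there is a linear map $L$ with $LP_s=P'_s$ for all $s$. Put $x=LP$. Then $x=\sum_s\beta_sP'_s$ is a unit flow in $G'$. Applying $L$ to the two components of the lift gives
$$xx^\top=\sum_s\beta_sP'_s(P'_s)^\top,\qquad \mathbf 1_Ix^\top=\sum_s\beta_s\mathbf 1_{I_s}(P'_s)^\top .$$
The $(a,a)$ entry of the first identity reads $x_a^2=\sum_s\beta_sP'_{s,a}=x_a$, so $x$ has entries in $\{0,1\}$. For $a\in I$, the $(a,a)$ entry of the second reads $x_a=0$, because each $P'_s$ avoids $I_s$. Thus $x$ contains a path that avoids $I$, and $z_{G'}(I)\le C'\cdot x$. Finally, $P=\sum_s\alpha_sP_s$ implies $x=\sum_s\alpha_sP'_s$. ∎

### 3.2. A Policy for Deterministic Feedback

Assume **A2**, and let $\mathcal L$ be a set of past periods. An *observed relation* is a vector $\lambda\in\mathbb Z^{\mathcal L}$ with
$$\|\lambda\|_1\le K\quad\text{and}\quad\Bigl|\sum_{s}\lambda_sy_s\Bigr|\le K\delta .$$
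The interdictor can determine these vectors from the signals alone.

**LEMMA 2.**

1. *If a path $P$ of $G$ is in the span of $\{P_s\}_{s\in\mathcal L}$, then $P=\sum_s\alpha_sP_s$ with $\|\alpha\|_1\le K-1$.*
2. *Every real $\lambda$ with $\sum_s\lambda_sP_s=0$ is a linear combination of observed relations.*
3. *If $C$ is $\delta$-generic, then every observed relation satisfies $\sum_s\lambda_sP_s=0$.*

*Proof.* See the Appendix. ∎

An *explanation* of $\mathcal L$ consists of a network $G'\in\mathbb G$ and paths $P'_s$ of $G'$, $s\in\mathcal L$, such that $P'_s$ avoids $I_s$, $|\ell'(P'_s)-y_s|\le\delta$, and
$$\sum_s\lambda_sP'_s=0\quad\text{for every observed relation }\lambda. \tag{1}$$
Condition (1) requires each arithmetic coincidence among the signals to come from an identity among the paths. Let $U(I)$ be the supremum of $z_{G'}(I)$ over all explanations, with $\sup\emptyset=-\infty$.

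**Algorithm 1.** Start with $\mathcal L=\emptyset$. In each period $t$:

1. Block a set $I_t$ that maximizes $U$, breaking ties by a fixed order.
2. If $y_t<U(I_t)-2K\delta$, call $t$ a *surprise*, add it to $\mathcal L$, and recompute $U$.

**THEOREM 1.** *Assume **A2**, and let $C$ be $\delta$-generic. Algorithm 1 has the following properties.*

1. *However the evader chooses his paths, there are at most $d(G)$ surprises, and $\ell(P_t)\ge z^*(G)$ in every other period. In particular, $R_T\le d(G)\,z^*(G)$ for all $T$.*
2. *Under **A1**, the set blocked in the first period that is not a surprise is optimal, and it is kept forever. Hence*
$$\tau\le d(G)+1\le\frac{3m^2+m}{2}+1 .$$

*Proof.* Suppose that $\varphi(I_t,P_t)$ lies in the span of $\{\varphi(I_s,P_s)\}_{s\in\mathcal L}$, where $\mathcal L$ is the list at the start of period $t$. Take any explanation of $\mathcal L$. By (1) and Lemma 2(2), it satisfies the hypothesis of Lemma 1. With $\alpha$ as in Lemma 2(1),
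$$z_{G'}(I_t)\le\sum_s\alpha_s\ell'(P'_s)\le\sum_s\alpha_s\ell(P_s)+2\delta\|\alpha\|_1\le\ell(P_t)+2(K-1)\delta\le y_t+2K\delta .$$
Thus $U(I_t)\le y_t+2K\delta$, and $t$ is not a surprise. The lifts of the surprises are therefore linearly independent, so there are at most $d(G)$ of them.

By Lemma 2(3), the true network with the true paths is always an explanation. Hence $U(I_t)=\max_IU(I)\ge z^*(G)$. If $t$ is not a surprise, then
$$\ell(P_t)\ge y_t-\delta\ge z^*(G)-3K\delta .$$
The value $z^*(G)$ is the cost of a path, and by genericity the costs of distinct paths differ by more than $3K\delta$. So $\ell(P_t)\ge z^*(G)$, which proves the first part.

Under **A1**, $\ell(P_t)=z_G(I_t)$, so $I_t$ is optimal in such a period. Since $\mathcal L$ does not change, the same set is blocked and the same signal is received in every later period. ∎

**REMARK 2.** In the basic example, maximizing $U$ is a mixed integer program once a basis of the observed relations is available. Its variables are $I$, the costs $C'$, node potentials as in Israeli and Wood (2002), and binary unit flows $P'_s$. The proof is unaffected if such flows replace paths. Condition (1) enters as a system of linear equations. ∎

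### 3.3. A Policy for Noisy Feedback

Assume **A1** and **A3**. Noise hides the integer relations, but consecutive signals now carry information about the overlap of their paths. Define
$$S=CC^\top+\tfrac12(\Gamma+\Gamma^\top),\qquad \kappa(I,J)=P(I)^\top S\,P(J).$$
Since $S\succeq\gamma\,\mathrm{Id}$, the numbers $\kappa(I,J)$ determine the dependences among the paths.

A *trial* of $(I,J)$ blocks $I$ for $b$ periods and then $J$ for one period. Let $y$ and $y'$ be its last two signals. A *batch of level $h$* consists of $4^h$ consecutive trials of one ordered pair. We estimate $z_G(I)$ by averaging $y$ over a batch of $(I,I)$. We estimate $\kappa(I,J)$ by averaging $yy'$ over a batch of $(I,J)$ and a batch of $(J,I)$. Put
$$D=2m^4,\qquad \varepsilon_h=26m^2\,2^{-h}\sqrt{\ln T},\qquad \eta_h=842m^4\varepsilon_h/\gamma,\qquad \theta_h=2D\eta_h+\varepsilon_h .$$

The policy keeps a list $\mathcal L_h$ for each level $h\ge0$. Its entries are sets $I_1,I_2,\dots$, stored with level-$h$ estimates $\hat z_i$ of $z_G(I_i)$ and $\hat\kappa_{ij}$ of $\kappa(I_i,I_j)$. An *explanation* of $\mathcal L_h$ consists of a network $G'\in\mathbb G$, a symmetric matrix $S'\succeq\gamma\,\mathrm{Id}$, and paths $P'_i$ of $G'$ avoiding $I_i$, such that for all entries $i,j$,
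$$|\ell'(P'_i)-\hat z_i|\le\varepsilon_h,\qquad |(P'_i)^\top S'P'_j-\hat\kappa_{ij}|\le\varepsilon_h .$$
Let $U_h(I)$ be the supremum of $z_{G'}(I)$ over these explanations, and let $U(I)=\min_hU_h(I)$.

**Algorithm 2.** Start with empty lists, and repeat the following *round* until period $T$.

1. Choose a set $I$ that maximizes $U$.
2. For $h=0,1,2,\dots$, compute a level-$h$ estimate $\hat z$ of $z_G(I)$. Stop at the first $h$ for which $\hat z<U(I)-\theta_h$.
3. Append $I$ and $\hat z$ to $\mathcal L_h$. Compute a level-$h$ estimate of $\kappa(I,J)$ for every entry $J$ of $\mathcal L_h$, including $I$ itself.

Let $\mathcal E$ be the event that every estimate completed by period $T$ is within $\varepsilon_h$ of its target, where $h$ is its level.

**LEMMA 3.** *The event $\mathcal E$ has probability at least $1-4/T^2$.*

*Proof.* See the Appendix. ∎

An error $\varepsilon$ in $\kappa$ locates a path only to within order $\sqrt\varepsilon$. To obtain regret of order $\sqrt T$, we need an upper bound on $z_{G'}$ whose error is quadratic in the distance to a path. For $G'\in\mathbb G$, $I\in\mathcal I$ and $x\in\mathbb R^{A'}$, define
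$$\Phi(x,I)=\sum_{a\in A'}x_a^2(1-x_a)^2+\sum_{a\in I}x_a^2,\qquad H(x,I)=\sum_{a\in A'}c'_a(3x_a^2-2x_a^3)+20m^2\,\Phi(x,I).$$

**LEMMA 4.**

1. *If $x$ is a unit flow in $G'$, then $z_{G'}(I)\le H(x,I)$.*
2. *If a path $P'$ of $G'$ avoids $I$ and $\|x-P'\|_2\le1$, then $|H(x,I)-\ell'(P')|\le105m^2\|x-P'\|_2^2$.*

*Proof.* Write $f(u)=3u^2-2u^3$, and note that $f(1-u)=1-f(u)$.

For the first part, let $\hat x_a$ be a point of $\{0,1\}$ nearest to $x_a$, and let $e_a=|x_a-\hat x_a|$. Then $|x_a(1-x_a)|\ge e_a\max\{1/2,e_a\}$. Consequently,
$$|f(x_a)-\hat x_a|\le e_a^2(3+2e_a)\le16\,x_a^2(1-x_a)^2 .$$
Since the costs lie in $[0,1]$, this gives $H\ge C'\cdot\hat x+4m^2\Phi$. If $\Phi\ge1/(4m)$, then $H\ge m\ge z_{G'}(I)$.

Otherwise $\sum_ae_a^2\le4\Phi<1/m$, so $\sum_ae_a<1$. At each node, the net outflows of $x$ and $\hat x$ are then integers that differ by less than $1$. Hence $\hat x$ is a unit flow. For $a\in I$ we have $x_a^2<1/4$, so $\hat x_a=0$. Therefore $z_{G'}(I)\le C'\cdot\hat x\le H$.

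For the second part, let $e=x-P'$. As $|e_a|\le1$, we have $|f(x_a)-P'_a|\le5e_a^2$ and $x_a^2(1-x_a)^2\le4e_a^2$. Also, $x_a=e_a$ for $a\in I$. Summing gives the bound $(5+100m^2)\|e\|_2^2$. ∎

**LEMMA 5.** *On $\mathcal E$, every list has at most*
$$M=m+\bigl\lceil D\log_2\bigl(K^4\sqrt{DT}\bigr)\bigr\rceil=O\bigl(m^4(m\log m+\log T)\bigr)$$
*entries.*

*Proof.* Fix a level $h$ whose list is nonempty, so that $4^h\le T$, and drop the subscript from $\varepsilon_h,\eta_h,\theta_h$. Let $P_i=P(I_i)$. Call entry $j$ *dependent* if $P_j$ lies in the span of $P_1,\dots,P_{j-1}$. At most $m$ entries are not dependent. For each dependent entry we construct a polynomial that is large there and small at all earlier entries.

*Step 1: an approximate linear map.* Let $j$ be dependent. By the test in Algorithm 2, some explanation of the first $j-1$ entries satisfies
$$z_{G'}(I_j)>\hat z_j+\theta\ge z_G(I_j)+2D\eta . \tag{2}$$
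Since $z_{G'}(I_j)\le m$, this implies $\eta<1$.

Among $P_1,\dots,P_{j-1}$, choose a basis $\{P_s\}_{s\in B}$ of their span with maximum volume. By Cramer's rule, each $P_i$ with $i<j$ equals $\sum_{s\in B}\alpha_{is}P_s$ with $|\alpha_{is}|\le1$.

Choose $|B|$ coordinates on which the basis forms a nonsingular matrix. Inverting this $0/1$ matrix gives a linear map $L:\mathbb R^A\to\mathbb R^{A'}$ with $LP_s=P'_s$ for $s\in B$, whose entries are at most $m!$ in absolute value. Each row of $L$ thus has $1$-norm at most $K$.

For $i<j$, the vector $e_i=P'_i-LP_i=P'_i-\sum_s\alpha_{is}P'_s$ is a combination of the explanation's paths, with coefficients of total absolute value at most $2m$. The same combination of the true paths is zero. The Gram matrix of the true paths under $S$ and that of the explanation's paths under $S'$ differ entrywise by at most $2\varepsilon$. Hence
$$\gamma\|e_i\|_2^2\le e_i^\top S'e_i\le8m^2\varepsilon . \tag{3}$$
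In particular, $\|e_i\|_2^2\le\eta<1$.

*Step 2: a separating polynomial.* Define $g_j(I,P)=H(LP,I)-C\cdot P$, where $H$ refers to $G'$. By (3) and Lemma 4(2),
$$|g_j(I_i,P_i)|\le840m^4\varepsilon/\gamma+2\varepsilon\le\eta\qquad\text{for all }i<j. \tag{4}$$
The coefficients of $P_j$ in the basis sum to $1$, because every path has net outflow $1$ at node $1$. Thus $LP_j$ is a unit flow. By Lemma 4(1) and (2),
$$g_j(I_j,P_j)>2D\eta . \tag{5}$$

Let $\psi(I,P)\in\{0,1\}^D$ list all products of four coordinates of $P$, repetitions allowed, and all products of one coordinate of $\mathbf 1_I$ with two coordinates of $P$. There are at most $m^4+m^3\le D$ such products, and we pad with zeros. As $P$ is binary and $g_j$ has no constant term, $g_j(I,P)=w_j\cdot\psi(I,P)$ for some $w_j\in\mathbb R^D$. Expanding $H(LP,I)$ shows that we may take
$$\|w_j\|_1\le5mK^3+100m^3K^4+m\le106m^3K^4\le\omega\eta,\qquad\text{where }\omega=K^4\sqrt T . \tag{6}$$
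The last inequality uses $2^h\le\sqrt T$.

*Step 3: counting.* Start with the $D\times D$ matrix $\omega^{-1}\mathrm{Id}$, and process the dependent entries in order. When entry $j$ is reached, each column is either an original column or $\psi(I_i,P_i)$ for some $i<j$. By (4) and (6), its inner product with $w_j$ is at most $\eta$ in absolute value.

By (5), the expansion of $\psi(I_j,P_j)$ in the current columns must then have a coefficient larger than $2$ in absolute value. Replace that column by $\psi(I_j,P_j)$. This more than doubles the absolute value of the determinant. That value starts at $\omega^{-D}$ and, by Hadamard's inequality, never exceeds $D^{D/2}$. So there are at most $D\log_2(\omega\sqrt D)$ dependent entries. ∎

**THEOREM 2.** *Assume **A1** and **A3**. For every $G\in\mathbb G$ and every $k$, Algorithm 2 satisfies*
$$\mathbb E[R_T]=O\Bigl(\gamma^{-1}m^{14}(m\log m+\log T)\sqrt{bT\log T}\Bigr),$$
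*with an absolute implied constant. If every suboptimal set loses at least $\Delta>0$ per period, then also*
$$\mathbb E[R_T]\le \frac{m^{O(1)}\,b\,\ln^3T}{\gamma^2\Delta}+\frac{4m}{T}.$$

*Proof.* By Lemma 3, the complement of $\mathcal E$ contributes at most $4m/T$. On $\mathcal E$, the true network, the matrix $S$ and the true paths explain every list. So the set $I$ chosen in any round has $U(I)\ge z^*(G)$.

If that round reaches level $h\ge1$, it did not stop at level $h-1$. Therefore
$$z_G(I)\ge U(I)-\theta_{h-1}-\varepsilon_{h-1}\ge z^*(G)-4\theta_h .$$
The bound $z_G(I)\ge z^*(G)-4\theta_h$ also holds for $h=0$, since $\theta_0\ge m$. Every entry of $\mathcal L_h$ reached level $h$ in its own round. Hence each period in a batch of level $h$ has regret at most $4\theta_h$.

At most $1+\log_4T\le M$ lists are nonempty, so by Lemma 5 there are at most $M^2+1$ rounds. At a given level, step 2 uses at most one batch per round, and step 3 uses at most $M(M+1)$ batches in total. Thus at most $Q4^h$ periods are spent at level $h$, where $Q=3(b+1)M^2$. Since $\theta_h=2^{-h}\theta_0$,
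$$R_T\le4\theta_0\sum_{h\ge0}2^{-h}\min\{T,Q4^h\}\le16\,\theta_0\sqrt{QT}.$$
The first bound follows from $\theta_0=O(m^{10}\sqrt{\ln T}/\gamma)$.

For the second, suboptimal sets are blocked only at levels with $2^h\le4\theta_0/\Delta$. Summing over these levels gives $R_T\le32\theta_0^2Q/\Delta$ on $\mathcal E$. ∎

## 4. Lower Bounds for Policy Performance

In this section the topology is known, every arc can be blocked, each cost lies in a known interval, and **A1** holds.

### 4.1. Lower Bounds for Time-Stability

We first show that Theorem 1 has the right order. The bound holds for an absolutely continuous distribution of costs, so it cannot be avoided by excluding a set of measure zero. The construction uses chains with graded exit costs, a device familiar from lower bounds for fault-tolerant distance preservers (see, e.g., Bodwin et al. 2017).

**THEOREM 3.** *For all $k\ge3$ and $q\ge2$, there are a graph with $m=32q+k+1$ arcs and an absolutely continuous distribution of costs such that every policy, deterministic or randomized, has $\mathbb E[\tau]\ge q^2/2$ under exact feedback ($\delta=0$). In particular, the $O(m^2)$ bound on time-stability in Theorem 1 is optimal for $3\le k\le m/2$.*

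*Proof.* *The network.* Let $W=10q$. Take three directed chains
$$u_0\to\dots\to u_{2q-1},\qquad v_0\to\dots\to v_q,\qquad w_0\to\dots\to w_q,$$
whose arcs have nominal cost $0$. Add nodes $1,n,\alpha,\beta$, and $k-3$ *direct* arcs from $1$ to $n$ of nominal cost $0$. A *link* is a group of four parallel arcs. For $0\le h\le2q-2$ and $0\le i,j\le q-1$, add the connections in Table 1, together with arcs $(v_i,\beta)$ and $(\alpha,w_{j+1})$ of nominal cost $3W$. This gives $32q+k+1$ arcs.

**Table 1.** Connections used in the proof of Theorem 3.

| Upper route | Nominal cost | Lower route | Nominal cost |
|---|---|---|---|
| link $(1,u_0)$ | $0$ | link $(1,u_{h+1})$ | $W+h+5/2$ |
| link $(u_h,v_0)$ | $2q-h$ | link $(u_{2q-1},v_{i+1})$ | $i$ |
| arc $(v_i,\alpha)$ | $2W+q-i$ | link $(v_q,w_0)$ | $0$ |
| arc $(\alpha,\beta)$ | $0$ | link $(w_j,n)$ | $W+q-j$ |
| arc $(\beta,w_{j+1})$ | $j$ | | |
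| link $(w_q,n)$ | $0$ | | |

Obtain $C^0$ by adding to each nominal cost an independent uniform variable on $[0,1/(10m)]$. Independently, choose $(i^*,j^*)$ uniformly from $\{0,\dots,q-1\}^2$. The true cost vector $C$ agrees with $C^0$ except on four arcs:
$$c(v_{i^*},\beta)=c^0(v_{i^*},\alpha)+c^0(\alpha,\beta),\qquad c(v_{i^*},\alpha)=c^0(v_{i^*},\beta),$$
$$c(\alpha,w_{j^*+1})=c^0(\alpha,\beta)+c^0(\beta,w_{j^*+1}),\qquad c(\beta,w_{j^*+1})=c^0(\alpha,w_{j^*+1}).$$
For each $(i^*,j^*)$ this is an invertible linear map, so $C$ is absolutely continuous.

Consider the cheapest crossing from $v_i$ to $w_{j+1}$ through $\{\alpha,\beta\}$. If $(i,j)\ne(i^*,j^*)$, it costs
$$c^0(v_i,\alpha)+c^0(\alpha,\beta)+c^0(\beta,w_{j+1})$$
under both $C^0$ and $C$. If $(i,j)=(i^*,j^*)$, it costs at least $3W$ under $C$.

*Sets that miss a direct arc or a chain.* If a direct arc is unblocked, there is a path of nominal cost $0$. Otherwise at most three other arcs are blocked, so every link can be used. If some chain is then intact, the corresponding path below is available:
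$$1,u_0,\dots,u_{2q-1},v_q,w_0,n;\qquad 1,u_0,v_0,\dots,v_q,w_0,n;\qquad 1,u_{2q-1},v_q,w_0,\dots,w_q,n .$$
Each has nominal cost at most $W+3q$. Every path through $\alpha$ or $\beta$ costs at least $2W$. So the value of such a set is below $2W$ and is the same under $C$ and $C^0$.

*The remaining sets.* Every other set consists of the direct arcs and three arcs $(u_h,u_{h+1})$, $(v_i,v_{i+1})$, $(w_j,w_{j+1})$. We say that it *tests* the pair $(i,j)$.

A path that starts with the link $(1,u_0)$ must then continue to $v_0$ and cross through $\{\alpha,\beta\}$. Any other path pays at least $W$ on its first arc. Consequently, a path of cost below $3W$ is of one of two kinds:

- it follows the upper route, with a crossing through $\{\alpha,\beta\}$ and indices $h'\le h$, $i'\le i$, $j'\ge j$;
- it follows the lower route, with indices $h'\ge h$, $i'\ge i$, $j'\le j$.

Put $Z=2W+2q+1$ and $s=h+i-j-(q-1)$. The least nominal costs of the two kinds are $Z-s$ and $Z+\frac12+s$, respectively. In both cases the minimum is attained at $(h',i',j')=(h,i,j)$, and other indices cost at least $1$ more. Perturbations add at most $1/10$ to any path under $C^0$.

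If $(i,j)\ne(i^*,j^*)$, it follows that the value of the set is the same under $C$ and $C^0$. Since $s$ is an integer, this value is at most $Z+1/10$. On the other hand, the set that tests $(i^*,j^*)$ with $h=q-1-i^*+j^*$ has $s=0$ and loses its best upper path under $C$. Its value is at least $Z+1/2$. Thus every optimal set tests $(i^*,j^*)$.

*Conclusion.* Fix $C^0$ and the policy's random choices. The run on $C$ coincides with the run on $C^0$ until $(i^*,j^*)$ is first tested. The run on $C^0$ does not depend on $(i^*,j^*)$ and tests at most one pair per period. So the first test of $(i^*,j^*)$ occurs, on average, no earlier than period $(q^2+1)/2$. ∎

**REMARK 3.** This network also shows why Lemma 1 needs the lift. For $i\ne i^*$ and $j\neq j^*$, add the crossings for $(i^*,j)$ and $(i,j^*)$, and subtract the crossing for $(i,j)$. Under $C^0$ the result is the crossing for $(i^*,j^*)$. Under $C$ it has the same cost, but it has the entry $-1$ on $(\alpha,\beta)$. Linear information alone cannot tell these cases apart. ∎

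Algorithm 1 may settle on a suboptimal set when $C$ is not generic. The next result shows that any fast deterministic policy must fail on some instances. In particular, Theorem 1 cannot follow from a sharper analysis of a policy that is guaranteed to converge for all costs in the given intervals.

**PROPOSITION 1.** *For every $k\ge1$, there are a graph with $5k+2$ arcs and a nonempty open set $\mathcal O\subset[0,5]^A$ with the following property under exact feedback. Any deterministic policy with $\tau<\infty$ for all $C\in[0,5]^A$ has $\tau>2^k$ for all $C\in\mathcal O$.*

*Proof.* Join node $1$ to a node $u$ by $k$ arcs of nominal cost $0$ and one arc of nominal cost $2$. Add an arc $g=(u,n)$ of nominal cost $1$. For $j=1,\dots,k$, add a node $v_j$ and arcs $e_j^0=(u,v_j)$ and $e_j^1=(v_j,n)$ of nominal cost $0$. Add arcs $f_j^0$ and $f_j^1$ of nominal cost $4$, parallel to $e_j^0$ and $e_j^1$, respectively. Let $\mathcal O$ consist of the vectors that exceed the nominal costs by amounts in $(0,1/10)$, and fix $C\in\mathcal O$.

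For $\sigma\in\{0,1\}^k$, let $I_\sigma=\{e_j^{\sigma_j}:j\le k\}$. Its value is at most $1.2$. Blocking the $k$ cheap arcs into $u$ gives at least $2$, so every $I_\sigma$ is suboptimal.

Define $C^\sigma$ from $C$ by giving $g$ the cost $4$ and giving each $f_j^{1-\sigma_j}$ the cost $c(g)-c(e_j^{\sigma_j})$. Under $C^\sigma$:

- The set $I_\sigma$ has value at least $4$.
- A set $I_{\sigma'}$ with $\sigma'\neq\sigma$ leaves distance exactly $c(g)$ from $u$ to $n$, through any $v_j$ with $\sigma'_j\ne\sigma_j$. Its value is the same as under $C$.
- Any other set leaves both $e_j^0$ and $e_j^1$ open for some $j$. Its value is the same as under $C$ and is at most $2.3$.

If the policy never blocks $I_\sigma$ under $C$, it receives the same signals under $C^\sigma$ and never blocks the unique optimal set there. So under $C$ it must block all $2^k$ suboptimal sets $I_\sigma$. ∎

### 4.2. Lower Bound for Regret

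The following standard example shows that some serial dependence is needed in Theorem 2. With zero noise, it also shows that Theorem 1 needs a restriction on the costs.

**PROPOSITION 2.** *Let $1\le k<m$. Suppose the signals are $y_t=(C+\xi_t)\cdot P_t$, where the entries of the $\xi_t$ are i.i.d. over arcs and periods. For every policy there is a network with $m$ arcs and costs in $[0,1]$ on which*
$$\mathbb E[R_T]\ge\tfrac16\min\Bigl\{T,\tbinom mk-1\Bigr\}.$$

*Proof.* Take $m$ parallel arcs. Give cost $1/3$ to the arcs of a uniformly random $k$-set $I^*$, and cost $2/3$ to the others. Each period with $I_t\ne I^*$ has regret $1/3$. Until $I^*$ is blocked, the signals are i.i.d. with a law that does not depend on $I^*$. Hence $I^*$ has been blocked by period $t$ with probability at most $t/\binom mk$. Summing $\frac13\bigl(1-t/\binom mk\bigr)$ over $t\le\min\{T,\binom mk-1\}$ gives the bound on average over $I^*$, and so for some $I^*$. ∎

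## 5. Concluding Remarks

An interdictor can learn an optimal interdiction in polynomially many periods without ever seeing the evader's path. For generic costs, hiding the path raises the time-stability bound from $m$ to $\Theta(m^2)$. For arbitrary mean costs, positive serial correlation in the fluctuations gives regret that is polynomial in the size of the network.

Lemma 1 uses only that the evader's options are the $0/1$ solutions of a system of linear equations. After a constant coordinate is appended to $P$ in the lift, the proof of Theorem 1 applies to other followers of this form, such as assignment and unit-capacity minimum cost flow.

The results have three limitations. They bound the number of periods and not the computing time, which is to be expected since the full-information problem is NP-hard (Ball et al. 1989). Theorem 1 asks for high precision and for the whole cost vector to be generic, including any costs known in advance. The exponent of $m$ in Theorem 2 is large, and we have not tried to minimize it.

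The main question left open lies between the two settings. Is polynomial regret possible when the costs are randomly perturbed once and the totals are then observed with noise that is independent over time?

## References

Auer, P. (2002), 'Using confidence bounds for exploitation-exploration trade-offs', *Journal of Machine Learning Research* **3**, 397–422.

Awerbuch, B. and Kleinberg, R. D. (2004), 'Adaptive routing with end-to-end feedback: distributed learning and geometric approaches', *Proceedings of STOC '04*, 45–53.

Ball, M., Golden, B. and Vohra, R. (1989), 'Finding the most vital arcs in a network', *Operations Research Letters* **8**(2), 73–76.

Bodwin, G., Grandoni, F., Parter, M. and Vassilevska Williams, V. (2017), 'Preserving distances in very faulty graphs', arXiv:1703.10293.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

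Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2019), 'Sequential interdiction with incomplete information and learning', *Operations Research* **67**(1), 72–89.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2022), 'Learning in sequential bilevel linear programming', *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2021.0063.

Borrero, J. S., Sauré, D. and Trigo, N. (2025), 'Optimal sequential stochastic shortest path interdiction', *European Journal of Operational Research*.

Duffield, N. G. and Lo Presti, F. (2004), 'Network tomography from measured end-to-end delay covariance', *IEEE/ACM Transactions on Networking* **12**(6), 978–992.

Gkioulekas, I., Gortler, S. J., Theran, L. and Zickler, T. (2020), 'Trilateration using unlabeled path or loop lengths', arXiv:2012.14527.

Israeli, E. and Wood, R. (2002), 'Shortest-path network interdiction', *Networks* **40**(2), 97–111.

Ketkov, S. S. and Prokopyev, O. A. (2020), 'On greedy and strategic evaders in sequential interdiction settings with incomplete information', *Omega* **92**; arXiv:1810.05858.

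Malik, K., Mittal, A. and Gupta, S. (1989), 'The k-most vital arcs in the shortest path problem', *Operations Research Letters* **8**(4), 223–227.

Russo, D. and Van Roy, B. (2013), 'Eluder dimension and the sample complexity of optimistic exploration', *Advances in Neural Information Processing Systems* **26**.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis*, doi:10.1287/deca.2021.0426.

## Appendix: Additional proofs

**Proof of Lemma 2.** Choose a basis of the span from among the $P_s$, and a set of coordinates on which it forms a nonsingular square matrix. A $0/1$ matrix of order at most $m$ has determinant at most $m!$ in absolute value. By Cramer's rule, any path $P$ in the span therefore satisfies
$$\lambda_0P=\sum_s\lambda_sP_s,\qquad \lambda_0\ge1,\qquad \lambda_0+\sum_s|\lambda_s|\le(m+1)\,m!=K, \tag{7}$$
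with integer coefficients, where the sum runs over the basis. Dividing by $\lambda_0$ proves part 1.

Now apply (7) to each $P_s$ outside the basis. The resulting integer dependences span all dependences among the $P_s$. Each such dependence $\lambda$ has $\|\lambda\|_1\le K$ and $\sum_s\lambda_s\ell(P_s)=0$, so $|\sum_s\lambda_sy_s|\le K\delta$. This proves part 2.

For part 3, let $\lambda$ be an observed relation, and put $v=\sum_s\lambda_sP_s$. Then $v$ is an integer vector with $\|v\|_\infty\le K$ and $|C\cdot v|\le2K\delta$. Genericity forces $v=0$. ∎

**Proof of Lemma 3.** Condition on everything that precedes a trial of $(I,J)$. By **A3**, the expectation of $y$ is within $m/T$ of $z_G(I)$. The expectation of $yy'$ is within $3m^2/T$ of $P(I)^\top(CC^\top+\Gamma)P(J)$, since the terms involving $\zeta$ have mean zero. Averaging the latter target over the two orders of $I$ and $J$ gives $\kappa(I,J)$.

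Both $y$ and $yy'$ lie in $[-9m^2,9m^2]$. Whether a batch starts in a given period is determined by the past, and so are its level $h$ and its pair. Consider a batch that ends by period $T$. By the Azuma–Hoeffding inequality, each of its two averages differs from the average of the conditional expectations by more than $23m^22^{-h}\sqrt{\ln T}$ with probability at most
$$2\exp\bigl(-2\cdot23^2\ln T/18^2\bigr)\le2T^{-3}.$$
The bias is at most $3m^2/T\le3m^22^{-h}\sqrt{\ln T}$, and the two errors add up to at most $\varepsilon_h$. A union bound over the $T$ starting periods and the two averages completes the proof. ∎
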